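# THE EXACT WORST-CASE ERROR OF GENERALIZED BELIEF TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized Belief Transport (GBT) places Bayesian and cooperative inference in a three-parameter family of learners defined by unbalanced optimal transport. We determine how often these learners miss the true hypothesis when the model is finite and well specified and the cost is the negative log-likelihood. Consider the edge from Bayesian to cooperative inference, indexed by an exponent $a\in(0,1]$, and suppose the learner is given the data distribution. If the truth has prior mass $p$, the worst-case probability of error is exactly
$$F_a(p)=\exp\Big(-\int_0^p\frac{t^{a-1}}{1-t}\,dt\Big).$$
For each number of hypotheses, one family of likelihood matrices approaches this value for every $a$, every prior and every choice of truth. On the same edge, we find the exact range of $a$ in which the learner is consistent on all problems with a given bound on the cross ratios. Finally, we compute the worst-case error of every GBT learner with positive, finite entropic regularization. If the data distribution is estimated by add-one smoothing and the alphabet size is unrestricted, this error is 0 for Bayesian inference and 1 for every other learner.

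## 1 INTRODUCTION

A learner that becomes certain need not become right. Bayesian inference in a finite, well-specified model achieves both. A rule that departs from Bayes in order to respect other constraints may lose this guarantee, and one would like to know by how much.

Wang, Wang and Shafto (2023), cited below as WWS, introduced Generalized Belief Transport (GBT), a cube of learning rules with parameters $\epsilon=(\epsilon_P,\epsilon_\eta,\epsilon_\theta)$. They describe the limiting belief at both ends of the edge $(1,\epsilon_\eta,\infty)$. At $\epsilon_\eta=0$ the learner is Bayesian and finds the truth (their Theorem 9). At $\epsilon_\eta=\infty$, a learner who is given the data distribution settles on a hypothesis distributed according to its prior (their Theorem 11). Between the ends, they offer simulations and a conjecture that the learner settles on some hypothesis. To our knowledge, no bound on the probability of a wrong conclusion has been published for any learner strictly between the two.

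We determine how far the Bayesian guarantee extends over well-specified problems, with four contributions. The first three concern the edge above and a learner who is given the data distribution.

First, we prove an error bound that is independent of the size of the problem and of the likelihoods (Theorem 5). Second, we construct matrices showing that this bound is exact (Theorem 6). The worst-case error is positive for every $\epsilon_\eta>0$, and has order $e^{-1/\epsilon_\eta}$ near Bayes. Third, we find the exact threshold on $\epsilon_\eta$ up to which consistency survives under a bound on the cross ratios (Theorem 8). Fourth, we compute the worst-case error throughout the region $0<\epsilon_P<\infty$, with the data distribution either given or estimated (Theorem 9).

**Notations.** Data are indexed by $i,l$ and hypotheses by $j$. The true hypothesis $h^*$ has index $*$. Powers and quotients of vectors and matrices are taken entrywise. The *odds* of a belief $\theta$ are $\theta(h^*)/(1-\theta(h^*))$. Statement numbers of WWS refer to the manuscript version containing Conjectures 14 and 16.

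## 2 WELL-SPECIFIED LEARNING BY UNBALANCED OPTIMAL TRANSPORT

A **problem** consists of the following:

- a finite data set $\mathcal D$ and a set $\mathcal H$ of $m\ge2$ hypotheses;
- a likelihood matrix $L$ with positive entries, whose columns are distinct probability distributions on $\mathcal D$;
- a prior $\theta_0$ with positive entries, and a true hypothesis $h^*\in\mathcal H$.

Data are drawn independently from the true column $\eta=(L_{i*})_i$. The cost is $C=-\log L$, the choice under which GBT contains Bayesian inference. The **cross ratio** of the problem is
$$\rho(L)=\max_{i,l,j,j'}\frac{L_{ij}L_{lj'}}{L_{ij'}L_{lj}}.$$

### 2.1 THE UPDATE

Throughout, $0<\epsilon_P<\infty$ and $\epsilon_\eta,\epsilon_\theta\in[0,\infty]$. A learner with belief $\theta$ and data marginal $\hat\eta$ computes the plan $P\ge0$ that minimizes
$$\langle C,P\rangle+\epsilon_P\sum_{ij}(P_{ij}\log P_{ij}-P_{ij})+\epsilon_\eta\mathrm{KL}(P\mathbf 1|\hat\eta)+\epsilon_\theta\mathrm{KL}(P^T\mathbf 1|\theta).$$
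Here $\mathrm{KL}(x|y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$, and an infinite weight is a hard constraint. After datum $i$, the new belief $\theta^i$ is the normalized $i$-th row of $P$. Put
$$K=L^{1/\epsilon_P},\qquad a=\frac{\epsilon_\eta}{\epsilon_\eta+\epsilon_P},\qquad b=\frac{\epsilon_\theta}{\epsilon_\theta+\epsilon_P},$$
with $a=1$ or $b=1$ when the corresponding weight is infinite.

The first-order conditions give $P=\mathrm{diag}(u)K\,\mathrm{diag}(v)$, with $u=(\hat\eta/Kv)^a$ and $v=(\theta/K^Tu)^b$ (Chizat et al., 2018). Let $\nu$ be $v$ normalized to sum to one. Then $u\propto w$, and
$$\theta^i(j)=\frac{K_{ij}\nu_j}{(K\nu)_i},\qquad w_i=\Big(\frac{\hat\eta_i}{(K\nu)_i}\Big)^a,\qquad Z_j=\sum_iw_iK_{ij},\qquad \nu_j\propto\Big(\frac{\theta(j)}{Z_j}\Big)^b.\tag{1}$$

We use the two sequential models of WWS. In **(PS)**, $\hat\eta=\eta$ in every round. In **(RS)**, $\hat\eta_i$ is proportional to one plus the number of past occurrences of $i$.

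By the **edge** we mean the learners $(1,\epsilon_\eta,\infty)$. On the edge, $K=L$, $b=1$, and $a$ runs from $0$ (Bayesian) to $1$ (cooperative).

## 3 ONE ROUND ON THE EDGE

### 3.1 A TILTED MARTINGALE IDENTITY

Although the plan is defined implicitly, its effect on the true hypothesis obeys an explicit scalar identity.

**Proposition 1.**[^1] *Consider an edge learner with $\hat\eta=\eta$. Let $q=\theta(h^*)$ and $y_i=\theta^i(h^*)$. Then $w_i=(y_i/\nu_*)^a$, $y_i\le\rho(L)\,q$, and*
$$\sum_i\eta_i\,y_i^{a-1}(y_i-q)=0.\tag{2}$$

[^1]: All proofs are in Appendix B.

At $a=0$, (2) says that $1/\theta(h^*)$ is a martingale. At $a=1$, it says that $\theta(h^*)$ is one. In between, we look for functions whose increments are controlled by $y^{a-1}(y-q)$.

### 3.2 TWO INEQUALITIES

For $a\in(0,1]$, define
$$\Phi_a(q)=\int_0^q\frac{t^{a-1}}{1-t}\,dt,\qquad F_a(q)=e^{-\Phi_a(q)}.$$
The function $F_a$ decreases continuously from $F_a(0)=1$ to $F_a(1)=0$.

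**Proposition 2.** *For $a\in(0,1]$ and $q,y\in(0,1)$,*
$$F_a(y)\le F_a(q)-\frac{F_a(q)}{1-q}\,y^{a-1}(y-q).$$

A bound on the cross ratio allows a second inequality. Let $B_\beta(y)=(y^\beta-1)/\beta$, with $B_0=\log$.

**Proposition 3.** *For $a\in[0,1]$ and $\rho>1$, the equation*
$$B_\beta(\rho)=\rho^a-\rho^{a-1}\tag{3}$$
*has a unique solution $\beta=\beta(a,\rho)$, and it lies in $[-1,1]$. For this $\beta$, we have $B_\beta(y)\ge y^a-y^{a-1}$ whenever $0<y\le\rho$.*

## 4 SEQUENTIAL GBT: WORST-CASE ERROR

### 4.1 BASICS

Let $\theta_k$ be the belief after $k$ rounds, and let $p_k=\theta_k(h^*)$. The learner is *consistent* on a problem if $p_k\to1$ almost surely. For $p\in(0,1)$, its **worst-case error** is
$$\mathcal E(\epsilon,p)=\sup\ \mathbb P(p_k\not\to1),$$
where the supremum is over problems of all finite sizes with $\theta_0(h^*)=p$.

WWS show that a cooperative learner reshapes the column it selects into $\eta$. We count the selection of a false hypothesis as an error regardless. On the edge with $a<1$, reshaping is in any case incomplete: by (1), if the belief concentrates on a false hypothesis $j$, its column in the plan tends to the normalization of $(\eta_i^aL_{ij}^{1-a})_i$, which is not $\eta$.

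**Lemma 4.** *For an edge learner in (PS), $p_k$ converges almost surely, and its limit is $0$ or $1$.*

### 4.2 RESULTS

**The edge: an exact formula.** We begin with the upper bound.

**Theorem 5 (PS).** *For an edge learner with $a\in(0,1]$, every problem with $\theta_0(h^*)=p$ satisfies*
$$\mathbb P(p_k\not\to1)\le F_a(p),\qquad \mathbb P\Big(\inf_kp_k<s\Big)\le\frac{F_a(p)}{F_a(s)}\quad(0<s<p).$$

For the matching example, fix $m\ge2$ and a small $\delta>0$. Put $R=\exp((\log\delta)^2)$ and $\gamma=\delta/R$. The data are a *blank* $0$ and one *signature* $j\in\{1,\dots,m\}$ for each hypothesis. Define
$$L^\delta_{jj}=\delta,\qquad L^\delta_{ij}=\gamma\quad(1\le i\ne j),\qquad L^\delta_{0j}=1-\delta-(m-1)\gamma.\tag{4}$$

**Theorem 6 (PS).** *Fix $m\ge2$, an edge learner with $a\in(0,1]$, any positive prior and any true hypothesis. Let $p=\theta_0(h^*)$ and $0<s<p$. With likelihood matrix $L^\delta$, as $\delta\to0$,*
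$$\mathbb P(p_k\to0)\longrightarrow F_a(p),\qquad \mathbb P\Big(\inf_kp_k<s\Big)\longrightarrow\frac{F_a(p)}{F_a(s)}.$$
*In particular, $\mathcal E(\epsilon,p)=F_a(p)$, and two hypotheses suffice to approach it.*

Informally, the mechanism is as follows. When the truth has mass $q$, the plan inflates the probability of its signature from $\delta$ to about $\delta q^{-a}$. Each blank then counts against the truth, and counts more heavily as $q$ falls. In time $t=\delta k$, a run of blanks follows $\dot q=-q^{1-a}(1-q)$, which reaches zero at the finite time $\Phi_a(p)$. The signature arrives at rate one, so it comes too late with probability $e^{-\Phi_a(p)}$.

Two closed forms are $F_1(p)=1-p$ and $F_{1/2}(p)=(1-\sqrt p)/(1+\sqrt p)$. For $p=1/2$ the values are:

| $\epsilon_\eta$ | 0.2 | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
| worst-case error | 0.0028 | 0.060 | 0.172 | 0.293 | 0.5 |

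For fixed $p$ we have $\Phi_a(p)=p^a/a-\log(1-p)+O(a)$. Hence
$$F_a(p)\sim\frac{1-p}{p}\,e^{-1-1/\epsilon_\eta}\qquad(\epsilon_\eta\to0).$$
The error is therefore positive arbitrarily near Bayes, but smaller than every power of $\epsilon_\eta$. In the same limit, $F_a(p)/F_a(s)$ tends to $\frac{s(1-p)}{(1-s)p}$, which is Ville's bound for the Bayesian posterior.

**Corollary 7 (PS).** *Fix an edge learner with $a\in(0,1]$.*

*(i) Let $0<s<p<1-s$. Suppose the learner stops and reports a hypothesis as soon as one has mass above $1-s$. Over problems with $\theta_0(h^*)=p$, the supremum of the probability of a false report is $F_a(p)/F_a(s)$.*

*(ii) Suppose the truth is drawn from the uniform prior on $m$ hypotheses. The infimum over $L$ of $\mathbb P(p_k\to1)$ is $1-F_a(1/m)$, which is asymptotic to $m^{-a}/a$ as $m\to\infty$.*

Part (i) concerns the stopping rule used in the experiments of WWS. No confidence threshold brings its worst-case error below $F_a(p)$. Part (ii) shows that averaging over the truth does not remove the failure.

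**The edge with bounded cross ratios: an exact threshold.** The matrices (4) have unbounded likelihood ratios. The next result describes what a bound on them gains. Define
$$a^*(\rho)=\frac1{\log\rho}\,\log\frac{\rho\log\rho}{\rho-1}.$$
Let $S_\rho(p)$ be the infimum of $\mathbb P(p_k\to1)$ over problems with $\theta_0(h^*)=p$ and $\rho(L)\le\rho$.

**Theorem 8 (PS).** *Fix $\rho>1$ and an edge learner with $a\in[0,1]$.*

*(i) If $a\le a^*(\rho)$, the learner is consistent on every problem with $\rho(L)\le\rho$.*

*(ii) If $a>a^*(\rho)$, then $\beta=\beta(a,\rho)$ is positive, $p^\beta\le S_\rho(p)<1$ for all $p\in(0,1)$, and $S_\rho(p)=p^{\beta+o(1)}$ as $p\to0$. The upper bounds hold already for $2\times2$ problems.*

The threshold tends to $1/2$ as $\rho\to1$, and is asymptotic to $\log\log\rho/\log\rho$ as $\rho\to\infty$. For $\rho=10$, it corresponds to $\epsilon_\eta\approx0.69$. Thus, on each well-specified problem, Bayesian consistency extends to an interval of GBT learners. No longer interval can be guaranteed from the cross ratio alone.

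**The whole cube.** Off the edge, or with an estimated marginal, almost no worst-case guarantee remains.

**Theorem 9.** *For $0<\epsilon_P<\infty$, $\epsilon_\eta,\epsilon_\theta\in[0,\infty]$ and $p\in(0,1)$, the worst-case error $\mathcal E(\epsilon,p)$ is as follows.*

| learner | (PS) | (RS) |
|---|---|---|
| $(1,0,\infty)$ | $0$ | $0$ |
| $(1,\epsilon_\eta,\infty)$, $0<\epsilon_\eta<\infty$ | $F_a(p)$ | $1$ |
| $(\epsilon_P,\infty,\infty)$ | $1-p$ | $1$ |
| all others | $1$ | $1$ |

*In the last row, the value $1$ is attained by a $2\times2$ problem. In the two middle rows, the (RS) value is approached with two hypotheses and a growing data set.*

The first row is classical, and the entry $1-p$ is due to WWS. The case $\epsilon_\theta<\infty$ of the last row is elementary and is included to complete the table.

WWS observed that (RS) learners reach conclusions faster than (PS) learners. Theorem 9 shows that, in the worst case, their conclusions are less reliable. For every $\epsilon_\eta>0$ on the edge, an (RS) learner can start with mass $0.99$ on the truth and converge to the only alternative with probability above $0.99$.

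## 5 RELATED WORK

Unbalanced optimal transport and its scaling equations are developed by Liero et al. (2018) and Chizat et al. (2018). The closest result to ours is Theorem 11 of WWS, whose martingale is the case $a=1$ of (2). Wang et al. (2020) prove consistency of sequential cooperative inference when a teacher samples from the rescaled matrix. Our data come from a fixed distribution. The cross ratio is the classical parameter for positive matrices (Birkhoff, 1957).

Bayesian consistency goes back to Doob (1949), and to Berk (1966) for misspecified models. The Bayesian bound on misleading evidence is Ville's inequality (Ville, 1939; see also Royall, 2000). Koolen et al. (2025) give a sharp extension to moving boundaries. In our setting, it is the martingale condition that changes.

It is known that other non-Bayesian rules can produce certainty in a falsehood (Rabin and Schrag, 1999). Epstein et al. (2010) prove consistency of an underreacting rule using the submartingale $\log p_k$; see also Bervoets et al. (2025). Bohren and Hauser (2021) and Frick et al. (2023) give stability criteria for misspecified learning. Frick et al. use powers of belief ratios as supermartingales, and show that very small misspecification can cause extreme failures.

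The proof of Theorem 8 borrows these logarithmic and power test functions, and (3) is a Lundberg-type equation from ruin theory. Matching a supermartingale with a nearly optimal process is the method of Dubins and Savage (1965). Our contribution is the identity (2), the sharp inequalities adapted to it, and the extremal problems.

## 6 CONCLUSIONS

For well-specified problems and $0<\epsilon_P<\infty$, Bayesian inference is the only GBT learner that is always consistent. Along the edge toward cooperative inference, a learner who is given the data distribution loses exactly $F_a(p)$ in the worst case. It loses nothing when the cross ratio is at most $\rho$ and $a\le a^*(\rho)$.

Two questions remain open. Above the threshold, we found the exponent of $S_\rho(p)$ but not the function itself. For (RS) on the edge, we did not determine the worst-case error when the size of the data set is fixed.

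## REFERENCES

- R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37, 1966.
- S. Bervoets, M. Faure, L. Renou. Non-Bayesian learning in misspecified models. arXiv:2503.18024, 2025.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.
- J. A. Bohren, D. N. Hauser. Learning with heterogeneous misspecified models: characterization and robustness. *Econometrica* 89, 2021.
- L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.* 87, 2018.
- J. L. Doob. Application of the theory of martingales. In *Le calcul des probabilités et ses applications*, CNRS, 1949.
- L. E. Dubins, L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.
- L. G. Epstein, J. Noor, A. Sandroni. Non-Bayesian learning. *B.E. J. Theor. Econ.* 10, 2010.
- M. Frick, R. Iijima, Y. Ishii. Belief convergence under misspecified learning: a martingale approach. *Rev. Econ. Stud.* 90, 2023.
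- W. M. Koolen, M. F. Pérez-Ortiz, T. Lardy. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. arXiv:2502.16019, 2025.
- M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211, 2018.
- M. Rabin, J. L. Schrag. First impressions matter: a model of confirmatory bias. *Quart. J. Econ.* 114, 1999.
- R. Royall. On the probability of observing misleading statistical evidence. *J. Amer. Statist. Assoc.* 95, 2000.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- J. Wang, P. Wang, P. Shafto. Sequential cooperative Bayesian inference. *ICML*, 2020.
- J. Wang, P. Wang, P. Shafto. Generalized Belief Transport. *NeurIPS*, 2023.

## A ADDITIONAL MATERIALS

We use two standard maximal inequalities. A nonnegative supermartingale $X_k$ with deterministic $X_0$ satisfies $\mathbb P(\sup_kX_k\ge c)\le X_0/c$ (Ville). The sample means of i.i.d. nonnegative variables with mean $\pi$ ever exceed $c$ with probability at most $\pi/c$ (Doob's inequality for reversed martingales).

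**Lemma 10 (two hypotheses).** *Let $b=1$, $\mathcal H=\{h^*,f\}$ and $\mathcal D=\{0,\dots,N\}$. Suppose that, for some $\Delta,R>0$ and all $i\ge1$,*
$$\frac{K_{i*}}{K_{0*}}=\frac\Delta N,\qquad \frac{K_{if}}{K_{0f}}=\frac{\Delta}{NR}.$$
*Let $x$ be the current odds and $x'$ the odds after datum $0$. Then the odds after any other datum are $Rx'$, and*
$$\frac x{x'}=\phi(z):=\frac{1+z}{1+z/R},\qquad z=A\kappa^{-a},$$
*where*
$$A=\Big(\frac\Delta N\Big)^{1-a}\sum_{i=1}^N\Big(\frac{\hat\eta_i}{\hat\eta_0}\Big)^a,\qquad \kappa=\frac{x'+1/R}{x'+1}.$$

*Proof.* The first claim is immediate from (1). For $i\ge1$,
$$\frac{(K\nu)_i}{(K\nu)_0}=\sum_j\theta^0(j)\frac{K_{ij}}{K_{0j}}=\frac{\kappa\Delta}N.$$
Hence $\sum_{i\ge1}w_iK_{i*}/(w_0K_{0*})=A\kappa^{-a}=z$. It follows that $Z_*=w_0K_{0*}(1+z)$ and $Z_f=w_0K_{0f}(1+z/R)$. Since $\theta(j)\propto\nu_jZ_j$, we get $x=x'\phi(z)$. ∎

Note that $\kappa$ lies between $1$ and $1/R$. When $R>1$, $\phi$ is increasing and $\phi\ge1$.

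**Lemma 11 (trap).** *Let the data be i.i.d., each non-blank with probability $\pi$. Fix $R>1$, $a\in(0,1]$ and a deterministic time $k_0$. Let $(x_k)$ be a positive random sequence, and let $E$ be an event on which:*

1. *$x_{k_0}\le1/R$;*
2. *whenever $k\ge k_0$ and $x_k\le1/R$, we have $x_{k+1}\le R^{-a/2}x_k$ after a blank and $x_{k+1}\le Rx_k$ otherwise.*

*Then $\mathbb P(x_k\to0)\ge\mathbb P(E)-4\pi/a$.*

*Proof.* Let $J_k$ count the non-blanks among the $k$ data after time $k_0$. With probability at least $1-4\pi/a$, we have $J_k\le ak/4$ for all $k$. On the intersection of this event with $E$, induction gives
$$\log_Rx_{k_0+k}\le-1+J_k-\tfrac a2(k-J_k)\le-1-\tfrac{ak}8 .$$
Hence $x_k\to0$ there. ∎

## B PROOFS

### Proof of Proposition 1

Since $K=L$ and $L_{i*}=\eta_i$, (1) gives $y_i=\eta_i\nu_*/(L\nu)_i$. Hence $w_i=(y_i/\nu_*)^a$. The row sums $r_i$ of the plan therefore satisfy
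$$r_i\propto w_i(L\nu)_i\propto\eta_iy_i^{a-1}.$$
The constraint $P^T\mathbf 1=\theta$ gives $\sum_ir_i=1$ and $\sum_ir_iy_i=q$. Thus $\sum_ir_i(y_i-q)=0$, which is (2).

Finally, $1/y_i=\sum_j\nu_jL_{ij}/(\nu_*L_{i*})$. Comparing these sums term by term gives $y_i\le\rho(L)y_l$ for all $i,l$. Averaging over $l$ with weights $r_l$ gives $y_i\le\rho(L)q$. ∎

### Proof of Proposition 2

Fix $y$, and regard the right-hand side as a function of $q$:
$$\Psi(q)=F_a(q)\Big(1-y^{a-1}\frac{y-q}{1-q}\Big).$$
Then $\Psi(y)=F_a(y)$. Using $F_a'(q)=-F_a(q)q^{a-1}/(1-q)$, we compute
$$\begin{aligned}\Psi'(q)&=\frac{F_a(q)(qy)^{a-1}}{(1-q)^2}\Big[(1-y)q^{1-a}+(y-q)-(1-q)y^{1-a}\Big]\\&=\frac{F_a(q)(qy)^{a-1}(1-y)}{1-q}\,\big[\sigma(y)-\sigma(q)\big],\end{aligned}$$
where $\sigma(t)=(1-t^{1-a})/(1-t)$.

The number $\sigma(t)$ is the slope of the chord of the concave function $t^{1-a}$ over $[t,1]$, so $\sigma$ is nonincreasing. Thus $\Psi'\le0$ for $q<y$ and $\Psi'\ge0$ for $q>y$. Hence $\Psi(q)\ge\Psi(y)=F_a(y)$. ∎

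### Proof of Proposition 3

The quantity $B_\beta(\rho)=\int_0^{\log\rho}e^{\beta t}dt$ is continuous and strictly increasing in $\beta$. It equals $1-1/\rho$ at $\beta=-1$ and $\rho-1$ at $\beta=1$. The right side of (3) lies between these values, which proves the first claim.

Let $\ell(t)=\log\frac{\sinh(t/2)}{t/2}$, with $\ell(0)=0$. For $y=e^t$,
$$B_\beta(y)=t\,e^{\beta t/2+\ell(\beta t)},\qquad y^a-y^{a-1}=t\,e^{(a-1/2)t+\ell(t)}.$$
So $y^a-y^{a-1}=B_\beta(y)e^{G(t)}$, where
$$G(t)=\ell(t)-\ell(\beta t)+\Big(a-\frac12-\frac\beta2\Big)t .$$

The function $t^2\ell''(t)=1-\big(\frac{t/2}{\sinh(t/2)}\big)^2$ increases with $|t|$. Since $|\beta|\le1$,
$$t^2G''(t)=t^2\ell''(t)-(\beta t)^2\ell''(\beta t)\ge0 .$$
Thus $G$ is convex. It vanishes at $0$ and, by (3), at $\log\rho$. Therefore $G\le0$ on $[0,\log\rho]$, where $B_\beta(y)\ge0$, and $G\ge0$ on $(-\infty,0]$, where $B_\beta(y)\le0$. In both cases $B_\beta(y)e^{G(t)}\le B_\beta(y)$. ∎

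### Proof of Lemma 4

For positive $y,q$ we have $y-q\ge q^{1-a}y^{a-1}(y-q)$. By (2), $p_k$ is therefore a submartingale in $[0,1]$. It converges almost surely to some $p_\infty$. Moreover $\sum_k\mathbb E(p_{k+1}-p_k)^2\le1$, because each term is at most $\mathbb Ep_{k+1}^2-\mathbb Ep_k^2$.

Let $V(\theta)=\max_l|\theta^l(h^*)-\theta(h^*)|$. Every datum has probability at least $\min_l\eta_l>0$, so $\sum_k\mathbb EV(\theta_k)^2<\infty$. Since $\theta_{k+1}=\theta_k^i$ with conditional probability at least $\eta_i$, also $\sum_k\mathbb EV(\theta_k^i)^2<\infty$ for each $i$. Hence, almost surely, $V(\theta_k)\to0$ and $V(\theta_k^i)\to0$ for all $i$. Fix such a path with $p_\infty>0$.

Let $\vartheta_k$ be any one of the sequences $\theta_k$ or $\theta_k^i$, and apply (1) at the belief $\vartheta_k$. All the numbers $y_l$ tend to $p_\infty$. By Proposition 1, all ratios $w_l/w_{l'}$ tend to $1$. The columns of $L$ sum to one, so all ratios $Z_j/Z_{j'}$ tend to $1$. Therefore $\nu_j/\vartheta_k(j)\to1$ for each $j$. The relation $y_l=\eta_l\nu_*/(L\nu)_l$ now gives $L\vartheta_k\to\eta$.

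Taking $\vartheta_k=\theta_k$, we obtain
$$\sum_j\theta_k(j)L_{ij}\to\eta_i,\qquad \theta_k^i(j)=(1+o(1))\,\theta_k(j)L_{ij}/\eta_i .$$
Taking $\vartheta_k=\theta_k^i$, we then obtain $\sum_j\theta_k(j)L_{ij}^2\to\eta_i^2$. Together these give
$$\sum_j\theta_k(j)(L_{ij}-\eta_i)^2\to0\qquad\text{for every }i.$$
Only the true column equals $\eta$, so $p_\infty=1$. ∎

### Proof of Theorem 5

Apply Proposition 2 with $q=p_k$ and $y=y_i$, and average over $i\sim\eta$. By (2), $F_a(p_k)$ is a bounded nonnegative supermartingale. Ville's inequality gives the second bound. By Lemma 4,
$$\mathbb P(p_k\not\to1)=\mathbb P(p_\infty=0)=\mathbb EF_a(p_\infty)\le F_a(p).\qquad∎$$

### Proof of Theorem 6

By Theorem 5, only the lower bounds need proof. By symmetry, let the truth be hypothesis $1$. All asymptotics are as $\delta\to0$ with $a,m,p$ fixed. Note that $R$ grows faster than every power of $1/\delta$. A datum is non-blank with probability $\pi=\delta+(m-1)\gamma=(1+o(1))\delta$.

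**Step 1: one round.** The blank row of $L^\delta$ is constant, so the belief after a blank is $\nu$. Write $q'=\nu_1$. Let $x$ be the current odds and $x'=q'/(1-q')$. After any datum the odds are at most $Rx'$.

From (1),
$$w_0=1,\qquad w_1=\Big(q'+\frac{1-q'}R\Big)^{-a}\in[1,R^a],\qquad w_j=\big(1+(R-1)\nu_j\big)^{-a}\le1\quad(j\ge2),$$
$$Z_j=L^\delta_{0j}+\gamma\sum_{i=1}^mw_i+(\delta-\gamma)w_j .$$
Let $\bar w$ and $\bar Z$ be the averages of $w_j$ and $Z_j$ over $j\ge2$, with weights $\nu_j/(1-q')$. Then $\bar w\le1$ and $\bar Z\le1+\gamma w_1\le1+\delta$. Since $\theta(j)\propto\nu_jZ_j$,
$$\frac x{x'}=\frac{Z_1}{\bar Z}\ge1+\frac{(\delta-\gamma)(w_1-\bar w)}{1+\delta}\ge1 .$$
In particular, a blank never increases the mass of the truth.

Now suppose this mass is at most $p$, so that $q'\le p$. For $j\ge2$ we have $\nu_jw_j\le\nu_j(R\nu_j)^{-a}\le R^{-a}$. Hence $\bar w\le mR^{-a}/(1-p)=o(1)$. Since $w_1\ge1$, we obtain, uniformly over such beliefs,
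$$\frac x{x'}\ge1+(1-o(1))\,\delta\,(q'+1/R)^{-a}.\tag{5}$$

**Step 2: a run of blanks.** Along a run of blanks from the prior, the mass of the truth stays at most $p$, so (5) applies. Put $\tau=\delta^{1/(2a)}$, and note that $1/R=o(\tau)$.

Consider a step from mass $q$ to mass $q'\ge\tau$. Then $\delta q'^{-a}\le\sqrt\delta$, so (5) gives $\log(x/x')\ge(1-o(1))\delta q'^{-a}$. Therefore
$$\Phi_a(q)-\Phi_a(q')=\int_{q'}^qt^a\frac{dt}{t(1-t)}\ge q'^a\log\frac x{x'}\ge(1-o(1))\delta .\tag{6}$$

It follows that the mass falls below $s$ within $(\Phi_a(p)-\Phi_a(s)+o(1))/\delta$ blanks. The data begin with that many blanks with probability $F_a(p)/F_a(s)-o(1)$. This proves the second limit.

By (6), the mass also falls below $\tau$ within $(\Phi_a(p)+o(1))/\delta$ blanks. From then on, (5) gives $\log(x/x')\ge\sqrt\delta/4$. A further $O(\delta^{-1/2}\log R)=o(1/\delta)$ blanks bring the odds below $1/R$. Thus the odds are at most $1/R$ after a deterministic number $k_0\le(\Phi_a(p)+o(1))/\delta$ of blanks.

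**Step 3: the trap.** Suppose $x\le1/R$. Then $q'\le x'\le x\le1/R$, and (5) gives
$$x/x'\ge(1-o(1))\,\delta R^a/2\ge R^{a/2}$$
for small $\delta$. A non-blank multiplies the odds by at most $R$, by Step 1. Apply Lemma 11, with $E$ the event that the first $k_0$ data are blank:
$$\mathbb P(p_k\to0)\ge(1-\pi)^{k_0}-4\pi/a\ge F_a(p)-o(1).\qquad∎$$

### Proof of Corollary 7

(i) A false report forces $p_k<s$, so Theorem 5 gives the upper bound. For the lower bound, take $m=2$ in Theorem 6. Along the run of blanks in Step 2, $p_k$ decreases from $p<1-s$ to below $s$. The learner therefore stops on the false hypothesis.

(ii) Theorem 5 applies to each possible truth. Theorem 6 gives equality in the limit for all $m$ truths with the same matrix. Finally, $\Phi_a(1/m)\sim m^{-a}/a$. ∎

### Proof of Theorem 8

Let $\beta=\beta(a,\rho)$. By monotonicity in (3), $\beta\le0$ if and only if $\rho^a-\rho^{a-1}\le\log\rho$. This is the condition $a\le a^*(\rho)$.

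**Lower bounds on success.** Suppose $\rho(L)\le\rho$. Proposition 1 gives $y_i/q\le\rho$, so Proposition 3 gives
$$B_\beta(y_i)-B_\beta(q)=q^\beta B_\beta(y_i/q)\ge q^{\beta-a}y_i^{a-1}(y_i-q).$$
By (2), $B_\beta(p_k)$ is a nonpositive submartingale. It therefore has a finite limit almost surely.

If $\beta\le0$, this excludes $p_k\to0$, and Lemma 4 gives (i). If $\beta>0$, Lemma 4 gives $\mathbb P(p_k\to1)=\mathbb Ep_\infty^\beta\ge p^\beta$.

**Upper bounds on success.** Let $\beta>0$, and fix $\beta'\in(0,\beta)$. Then $B_{\beta'}(\rho)<\rho^a(1-1/\rho)$. We can thus choose $x^*>0$ so that $c=(x^*+1/\rho)^{-a}$ satisfies
$$B_{\beta'}(\rho)<c\,(1-1/\rho).$$

Take the $2\times2$ problem of Lemma 10 with $N=1$, $\eta=(1-\delta,\delta)$ and $R=\rho$. Its cross ratio is $\rho$, and $A=\Delta=\delta/(1-\delta)$. If the odds satisfy $x_k\le x^*$, then $\kappa\le x^*+1/\rho$, so $z\ge c\delta$. Hence
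$$\frac{\mathbb E[x_{k+1}^{\beta'}\mid x_k]}{x_k^{\beta'}}\le\frac{1+\delta(\rho^{\beta'}-1)}{\phi(c\delta)^{\beta'}}=1+\beta'\delta\big[B_{\beta'}(\rho)-c(1-1/\rho)\big]+O(\delta^2).$$

Fix $\delta$ so small that this is at most $1$. Then $x_k^{\beta'}$, stopped when $x_k$ first exceeds $x^*$, is a supermartingale. Ville's inequality gives
$$\mathbb P(p_k\to1)\le(x_0/x^*)^{\beta'},\qquad x_0=\frac p{1-p}.$$
Letting $p\to0$ and then $\beta'\uparrow\beta$ gives the exponent.

For arbitrary $p$, every blank divides the odds by at least $\phi(\delta)>1$. So the odds fall below $x^*/2$ with positive probability. From there, by the Markov property, the success probability is at most $2^{-\beta'}$. Hence $S_\rho(p)<1$. ∎

### Proof of Theorem 9

**The edge in (PS), and the Bayesian learner.** Theorems 5 and 6 give the value $F_a(p)$ for $a\in(0,1]$. At $a=0$ the update does not depend on $\hat\eta$, and Theorem 8(i) gives error $0$ in both models.

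**The line $a=b=1$.** With both marginals constrained, the plan is unchanged when the rows and columns of $K$ are rescaled. Let $L'$ be the column normalization of the matrix with entries $\eta_i(L_{ij}/\eta_i)^{1/\epsilon_P}$. It is a rescaling of $K$, and its true column is $\eta$.

The learner $(\epsilon_P,\infty,\infty)$ on $L$ thus has the same beliefs as the learner $(1,\infty,\infty)$ on $L'$, for every data sequence. The map $L\mapsto L'$ is a bijection on problems with true column $\eta$. In both models, the worst-case error is therefore the same as at $\epsilon_P=1$.

**The case $b<1$.** Let $D=\log(\max_{ij}K_{ij}/\min_{ij}K_{ij})$ and $O_k=\max_{j,j'}\log(\theta_k(j)/\theta_k(j'))$. We have $|\log(Z_j/Z_{j'})|\le D$, so (1) gives $O_{k+1}\le bO_k+2D$. Thus $O_k$ is bounded, and $p_k\not\to1$ on every problem.

**The case $b=1$, $a<1$, $\epsilon_P\ne1$.** Use Lemma 10 with $N=1$ and $\eta=(2/3,1/3)$, so that $\Delta=2^{-1/\epsilon_P}$. Choose the false column so that $R=e^t$, with $t\ne0$ small. In both models, $A$ converges almost surely to
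$$A_\infty=2^{-a-(1-a)/\epsilon_P}\ne1/2 .$$

Uniformly in the belief, $\kappa=1+O(t)$. Uniformly in $z>0$, $\log\phi(z)=tz/(1+z)+O(t^2)$. Each round adds $-\log\phi(z)$ to the log-odds, plus $t$ if the datum is $1$. The strong law of large numbers gives, almost surely,
$$\limsup_k\frac{\log x_k}k\le t\Big(\frac13-\frac{A_\infty}{1+A_\infty}\Big)+O(t^2).$$
The bracket is nonzero. For small $t$ of the opposite sign, the right side is negative, so $p_k\to0$ almost surely.

**The edge in (RS), with $a\in(0,1]$.** Use Lemma 10 with $N=\lceil1/\delta\rceil$, $R=\exp((\log\delta)^2)$ and $\eta=(1-\delta,\delta/N,\dots,\delta/N)$. Then $\Delta=\delta/(1-\delta)$. Write $A_k$ for the value of $A$ after $k$ data, and $M_k$ for the number of non-blanks among them. Take $\delta$ small.

Suppose the first $k<N$ data are blank. Then $\hat\eta_i/\hat\eta_0\ge1/N$ for each $i\ge1$, so
$$z\ge A_k\ge\Delta^{1-a}\ge\delta^{1-a}.$$
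The next blank lowers the log-odds by at least $\log\phi(\delta^{1-a})\ge\delta^{1-a}/2$. Hence the odds are at most $1/R$ after a deterministic number of blanks
$$k_0=O(\delta^{a-1}\log R)=o(1/\delta),$$
which is indeed less than $N$.

It remains to control $A_k$ at later times. The process $\exp(\delta k/2-M_k)$ is a supermartingale, because $e^{\delta/2}(1-\delta(1-e^{-1}))\le1$. By Ville's inequality, with probability at least $1-e^{-N}$ we have $N+M_k\ge\delta k/2$ for all $k$. On this event, subadditivity of $t\mapsto t^a$ gives
$$A_k\ge\Big(\frac\Delta N\Big)^{1-a}\Big(\frac{N+M_k}{k+1}\Big)^a\ge\Big(\frac{\delta^2}2\Big)^{1-a}\Big(\frac\delta4\Big)^a\ge\frac{\delta^2}4\qquad\text{for all }k.$$

If in addition $x_k\le1/R$, then $\kappa\le2/R$, so $z\ge\delta^2R^a/8$. Since $\delta^2R^a/8\le R$, this gives
$$\phi(z)\ge\delta^2R^a/16\ge R^{a/2}.$$
A non-blank multiplies the odds by at most $R$. Lemma 11 now yields
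$$\mathbb P(p_k\to0)\ge(1-\delta)^{k_0}-e^{-N}-4\delta/a\longrightarrow1\qquad(\delta\to0).$$
These cases cover the table. ∎
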